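# Block Projections with Inequalities: A Square-Root Bound in the Number of Non-Obtuse Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting onto a block of linear equations takes one least-squares solve. For a block of $n$ inequalities, standard interior point methods take about $\sqrt n$. Briskman and Needell singled out obtuse blocks as favorable for the block Kaczmarz method and asked for a more general geometric property. We consider a feasible block of $n$ equalities and inequalities with unit rows and a known Hoffman bound $L$. We assume that the rows outside a given set of $r\ge1$ arbitrary ones are pairwise obtuse up to sign. In exact arithmetic, the projection onto such a block can be computed to relative error $\varepsilon$ with $O(\sqrt r\log^{12}(2nL/\varepsilon))$ regularized least-squares solves, each with $r+1$ right-hand sides. This extends the square-root-of-rank iteration bound of Lee and Sidford from orthants to obtuse polyhedra. Conversely, every pattern of acute and obtuse angles that needs $\nu$ exceptional rows can simulate arbitrary projection problems with $\Omega(\nu/\log\nu)$ rows.

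## 1. Introduction

The block Kaczmarz method repeatedly selects a group of constraints and projects the iterate onto their solution set. For equations this projection is a pseudoinverse step, and Needell and Tropp [16] bounded the convergence rate in terms of a row paving. Leventhal and Lewis [13] analyzed single-row projections for mixed systems of equalities and inequalities. Briskman and Needell [3] combined the two analyses and found an obstruction. A pseudoinverse step treats the violated inequalities of a block as equations, and this can move the iterate away from the feasible set. They proved convergence for *obtuse* pavings, and asked for a more general geometric property or another formulation of the block step.

The true projection onto a block never moves the iterate away from the feasible set, but it may be expensive. This paper studies how many least-squares solves it takes, and how that number depends on the angles between the rows.

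### 1.1. Model and Notation

Let $A$ be a real $n\times d$ matrix with unit rows $a_i$. We consider the system
$$
\langle a_i,x\rangle=b_i\quad(i\in I_=),\qquad \langle a_i,x\rangle\le b_i\quad(i\in I_\le), \tag{1.1}
$$
whose solution set $S$ is assumed nonempty. It may be one block of a larger system.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, with inner product $\langle\cdot,\cdot\rangle$. The spectral norm is $\|\cdot\|$. A subscript on a matrix selects rows, unless stated otherwise.

Let $e(y)_i=y_i$ on $I_=$ and $e(y)_i=\max(y_i,0)$ on $I_\le$. By Hoffman's theorem [9], there is $L\ge1$ with
$$
d(x,S)\le L\,|e(Ax-b)|\quad\text{for all }x. \tag{1.2}
$$
We assume that such an $L$ is known. An *$\varepsilon$-projection* of $x$ is a point $\hat x$ with $|\hat x-P_Sx|\le\varepsilon\, d(x,S)$.

A *block solve* is the solution of a system
$$
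(A_\tau A_\tau^{T}+D)X=B,
$$
where $\tau$ is a set of rows, $D$ is positive diagonal, and $B$ may have several columns. This is the computation behind the pseudoinverse of $[A_\tau,\ D^{1/2}]$. Regularized steps of this type are already used for equations [7]. All arithmetic is exact.

### 1.2. The Cost of a Block Projection

Standard interior point methods take $\tilde O(\sqrt n)$ solves [17], where $\tilde O$ hides powers of logarithms of the size, conditioning and accuracy. Two kinds of structure are known to help.

The first is low rank. Lee and Sidford [11] solve linear programs over $\{Cx=c,\ x\ge0\}$ in $\tilde O(\sqrt{\operatorname{rank}C})$ iterations. Here the inequality rows are mutually orthogonal. This remains the best general iteration bound; see the discussion in [14].

The second is obtuseness. If independent rows satisfy $\langle a_i,a_j\rangle\le0$ for $i\ne j$, then $AA^T$ is an M-matrix. For the dual of the projection problem, Vladu [18] showed that $\tilde O(n^{1/3})$ solves suffice.

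Now suppose that an obtuse block is joined by $r$ arbitrary rows, such as the equalities of a mixed system. Vladu's bound no longer applies, and the rank may be of order $n$. A cutting plane method [12] on the $r$ extra multipliers makes $\tilde O(r)$ successive calls to a solver for the obtuse part. Even if each call took polylogarithmically many solves, these approaches would give only $\tilde O(\min\{r,\sqrt n\})$.

### 1.3. Quasi-Obtuse Blocks

We use a weaker condition than pairwise obtuseness.

**Definition 1.1.** The *comparison matrix* $C_O$ of a set $O$ of rows has diagonal entries $1$ and off-diagonal entries $-|\langle a_i,a_j\rangle|$. The set $O$ is *quasi-obtuse* if $C_O$ is positive semidefinite.

In other words, replacing every acute angle by its supplement must again give a Gram matrix. This holds if $A_OA_O^T$ is diagonally dominant. It also holds if the rows become pairwise obtuse after some of them are negated, since $C_O$ is then the Gram matrix of the signed rows. Right angles count as obtuse throughout.

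Negating inequalities changes the feasible set, as noted in [3]. Here the signs only certify the property, and the system is left as it is.

### 1.4. Contribution

We prove that $\tilde O(\sqrt r)$ block solves suffice when all but $r$ rows form a quasi-obtuse set. The size and conditioning of that set enter only through logarithms. The proof is self-contained.

We then consider arbitrary patterns of acute and obtuse angles. Let $\nu$ be the least number of rows whose removal makes a pattern obtuse up to sign. Every system with this pattern can be projected onto with $\tilde O(\sqrt{\nu+1})$ solves. In the other direction, every projection problem with about $\nu/\log\nu$ rows reduces to one with this pattern. The second statement is a reduction; we prove no unconditional lower bound.

### 1.5. Organization

Section 2 presents the algorithm and proves the main result, Theorem 2.1. Section 3 discusses angle patterns, and Section 4 covers related work and open questions. The reduction is proved in the appendix.

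## 2. Analysis of the Projection Algorithm

Partition the rows into a quasi-obtuse set $O$ and a set $R$ of $r\ge1$ exceptional rows. For $\varepsilon\in(0,1)$, set
$$
N=\max\{N_0,\,2nL/\varepsilon\},\qquad q=2\lceil30\log_2N\rceil,\qquad \lambda=N^{-2},\qquad\theta=N^{-12},
$$
$$
\rho=\frac1{20q},\qquad K=30q^2,\qquad\zeta=\frac1{640q^2},\qquad\eta=\frac{\zeta}{8\sqrt r}.
$$
The absolute constant $N_0$ is chosen so large that each of the finitely many constants and polynomials in $q$ below is at most $N$. Note that $\|AA^T\|\le n\le N/2$.

**The data.** If $x\in S$ there is nothing to do. Otherwise scale $x$ and $b$ so that $|e(Ax-b)|=1$, which gives $n^{-1/2}\le d(x,S)\le L$. Let $f$ be $Ax-b$ with every entry below $-L$ replaced by $-L$. Then $|f|\le N$.

Define $v_O=(C_O+\lambda I)^{-1}\mathbf 1$, and put $v_i=1$ on $R$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [2]. Hence $v\ge0$, and the defining equations give
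$$
v_i\ge\tfrac12,\qquad |v|\le N^3 .
$$

**The potential.** For $w=(w_0,\dots,w_{r+1})$ with $w_0>0$, let
$$
\omega(w)=\theta\,(|w|/w_0)^q,\qquad \varphi(w)=\omega(w)\,|w|^2 .
$$
Set $\varphi=+\infty$ when $w_0\le0$.

The unknown is an $n\times(r+1)$ matrix $Z=[z,U]$. Its first column $z$ holds the Lagrange multipliers, and $U$ describes an $r$-dimensional ellipsoid around $z$. For $t>0$ put
$$
w^i(Z,t)=(z_i+\sqrt q\,tv_i,\ U_i,\ tv_i).
$$
Let $\Lambda$ be diagonal, with entries $\lambda$ on $O$ and $\kappa\ge\lambda$ on $R$. With $M=AA^T+\Lambda$, define
$$
F(Z)=\tfrac12\langle Z,MZ\rangle-\langle f,z\rangle+\sum_{i\in I_\le}\varphi\big(w^i(Z,\theta)\big).
$$

The algorithm controls only the exceptional rows $Y=Z_R=[y,P]$, where $P$ is $r\times r$. Let $G(Y)$ be the minimum of $F$ subject to $Z_R=Y$, and let $Z(Y)$ be the minimizer when $G(Y)$ is finite. For $0<\mu\le N^4$ and invertible $P$, define
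$$
\Psi(Y)=\frac{G(Y)}\mu-\ln|\det P|,\qquad
g(Y)=\frac1\mu P^T\big(\nabla F(Z(Y))\big)_R-[0,I]. \tag{2.1}
$$
The determinant measures only the shadow of the ellipsoid on the exceptional coordinates. The factor $\sqrt r$ will come from $|[0,I]|=\sqrt r$.

> **Algorithm 2.1. Projection onto a block.**
>
> 1. Set $\mu=N^4$, $\kappa=N^{28}$ and $Y=[0,\theta I]$.
> 2. Compute an approximation $\tilde Z=[\tilde z,\tilde U]$ to $Z(Y)$ by Algorithm 2.2. Evaluate $g$ in (2.1) with $\tilde Z$ in place of $Z(Y)$. Replace the matrix formed by its last $r$ columns by its symmetric part, and call the result $\tilde g$.
> 3. If $|\tilde g|>\zeta$, set $Y\leftarrow Y-P\tilde g/(48q)$ and go to 2.
> 4. If $\kappa>\lambda$, set $\kappa\leftarrow\max\{\lambda,\kappa/(1+\eta)\}$ and go to 2.
> 5. If $\mu>N^{-5}$, set $\mu\leftarrow\max\{N^{-5},\mu/(1+\eta)\}$ and go to 2.
> 6. Return $x-A^T\tilde z$.

To compute $Z(Y)$, put $M_O=A_OA_O^T+\lambda I$ and $B=[f_O,0]-A_OA_R^TY$. For $X$ with rows indexed by $O$, let
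$$
F_t(X)=\tfrac12\langle X,M_OX\rangle-\langle B,X\rangle+\sum_{i\in O\cap I_\le}\varphi\big(w^i(X,t)\big).
$$
Then $Z(Y)_O$ is the minimizer of $F_\theta$. In particular, $Z(Y)$ does not depend on $\mu$ or $\kappa$.

> **Algorithm 2.2. Completion on the quasi-obtuse rows.**
>
> A *correction* is the block solve $X\leftarrow X-(M_O+D)^{-1}\nabla F_t(X)$. Here $D_{ii}=2K\omega(w^i(X,t))$ for inequalities, and $D_{ii}=0$ for equalities.
>
> 1. Set $X=0$ and $t=N^{10}$.
> 2. While $t>\theta$, set $t\leftarrow\max\{\theta,(1-\rho/(4Kq))t\}$ and make $12K$ corrections.
> 3. Make $\lceil24K\ln N\rceil$ further corrections. Return $\tilde Z$ with $\tilde Z_O=X$ and $\tilde Z_R=Y$.

**Theorem 2.1.** *Let (1.1) be a feasible system with unit rows that satisfies (1.2). Suppose that the rows outside a given set of size $r\ge1$ are quasi-obtuse. For every $x$ and $\varepsilon\in(0,1)$, Algorithm 2.1 returns an $\varepsilon$-projection of $x$. Apart from the single solve that defines $v$, it uses*
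$$
O\big(\sqrt r\,\log^{12}(2nL/\varepsilon)\big)
$$
*block solves, each with $r+1$ right-hand sides.*

**Remarks.**

**1.** Between solves, the algorithm uses a bounded number of matrix products and rowwise operations. Once $AA^T$ is formed, each step costs $O(n^3)$ operations, as does one dense projection onto $n$ equations.

**2.** If all the inequalities form a quasi-obtuse set, take $R=I_=$. Replacing the equalities by an orthonormal basis increases $L$ by a factor of at most $\sqrt n$, so $r$ can be taken to be their rank. For $\{Cx=c,\ x\ge0\}$ this gives the iteration count of [11], up to logarithms. It does not give their running time, because they need only polylogarithmically many right-hand sides per iteration.

**3.** We have not optimized the constants or the power of the logarithm, and we make no claim of practical speed.

The theorem supplies the block step for a Kaczmarz method.

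**Corollary 2.2.** *Partition a feasible system with unit rows and solution set $S$ into $m$ blocks with solution sets $S_1,\dots,S_m$. Suppose that each block satisfies the assumptions of Theorem 2.1 with at most $n$ rows, at most $r$ exceptional rows and Hoffman bound $L$. Let $\Gamma\ge1$ satisfy*
$$
d(x,S)^2\le\frac\Gamma m\sum_{l=1}^m d(x,S_l)^2\quad\text{for all }x.
$$
*If $x_j$ is a $1/(6\Gamma)$-projection of $x_{j-1}$ onto a uniformly random block, then*
$$
\mathbb E\,d(x_j,S)^2\le\Big(1-\frac1{2\Gamma}\Big)^j d(x_0,S)^2 .
$$
*Each iteration takes $O(\sqrt r\log^{12}(2nL\Gamma))$ solves.*

*Proof.* Write $\delta=d(x,S)$ and $\delta_l=d(x,S_l)\le\delta$. The exact projection onto $S_l$ has squared distance at most $\delta^2-\delta_l^2$ from $S$. For an $\varepsilon$-projection the bound becomes $\delta^2-\delta_l^2+3\varepsilon\delta^2$. Average over $l$ and iterate. ∎

If $\|A_\tau\|^2\le\beta$ for every block and the whole system has Hoffman bound $L$, then $\Gamma=L^2\beta m$ is admissible. This is the quantity in the rate of [3]. The best $\Gamma$ depends only on the sets $S_l$, and not on how well each block is conditioned.

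We prepare the proof of Theorem 2.1 with six lemmas.

### 2.1. The Dual Problem and the Penalty

Let $z^\lambda$ minimize
$$
J(z)=\tfrac12\langle z,(AA^T+\lambda I)z\rangle-\langle f,z\rangle\quad\text{subject to } z_i\ge0\ \ (i\in I_\le). \tag{2.2}
$$
Complementarity gives $\langle z^\lambda,(AA^T+\lambda I)z^\lambda\rangle=\langle f,z^\lambda\rangle$, so $|z^\lambda|\le N^3$.

**Lemma 2.3.** *If $|A^T(z-z^\lambda)|\le1/N$, then $x-A^Tz$ is an $\varepsilon$-projection of $x$.*

*Proof.* Let $p=P_Sx$ and $\delta=|x-p|$. For every $u$,
$$
\langle x-p,u-p\rangle\le\delta\, d(u,S)\le L\delta\,|e(Au-b)|,
$$
with equality at $u=p$. The function $|e(\cdot)|$ is the distance to a closed convex cone. Its subgradients at a point of the cone are the normal vectors of length at most one. Hence $x-p=A^Tz^*$, where $|z^*|\le L\delta$, $z^*_i\ge0$ on $I_\le$, and $z_i^*=0$ on rows that are slack at $p$.

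Since $\delta\le L$, a row whose entry of $f$ was truncated is slack at $p$ and satisfies $(AA^Tz^*-f)_i\ge0$. Thus $z^*$ solves (2.2) with $\lambda$ replaced by $0$. Adding the variational inequalities for $z^*$ and $z^\lambda$ gives
$$
|A^T(z^\lambda-z^*)|^2\le\lambda\langle z^\lambda,z^*-z^\lambda\rangle\le\lambda|z^*|^2/4 .
$$
The total error is at most $L\delta/(2N)+1/N$. This is at most $\varepsilon\delta$ because $\delta\ge n^{-1/2}$. ∎

Call $w$ *tame* if $w_0\ge|w|/2>0$. The choice of $q$ gives
$$
\omega(w)\le N^{48}\ \Longrightarrow\ w\text{ is tame}. \tag{2.3}
$$
Since $(1+2/q)^{q/2}\le3$, we also have, for $w_0>0$,
$$
w_0^2\ge\tfrac q2\big(|w|^2-w_0^2\big)\ \Longrightarrow\ \omega(w)\le3\theta. \tag{2.4}
$$
The gradient of the penalty is
$$
\nabla\varphi(w)=(q+2)\,\omega(w)\,w-\frac{q\varphi(w)}{w_0}(1,0,\dots,0). \tag{2.5}
$$
At a tame point its norm is at most $(3q+2)\omega(w)|w|$.

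**Lemma 2.4.** *We have $\nabla^2\varphi(w)\succeq\omega(w)I$ whenever $w_0>0$. If $w$ is tame and $|w'-w|\le\rho|w|$, then $w'_0>0$, the ratio $\omega(w')/\omega(w)$ lies in $[\frac12,2]$, and*
$$
\tfrac12\omega(w)I\preceq\nabla^2\varphi(w')\preceq K\omega(w)I .
$$

*Proof.* For a direction $h$, put $\alpha_1=\langle w,h\rangle/|w|^2$, $\alpha_2=h_0/w_0$, $\alpha_3=|h|/|w|$ and $\alpha=(q+2)\alpha_1-q\alpha_2$. Differentiating $\ln\varphi$ twice gives
$$
\frac{\langle h,\nabla^2\varphi(w)h\rangle}{\varphi(w)}=\alpha^2+q\alpha_2^2+(q+2)(\alpha_3^2-2\alpha_1^2). \tag{2.6}
$$
By Cauchy–Schwarz, $(q+2)^2\alpha_1^2=(\alpha+q\alpha_2)^2\le(q+1)(\alpha^2+q\alpha_2^2)$. Hence $\alpha^2+q\alpha_2^2\ge(q+3)\alpha_1^2$. As $|\alpha_1|\le\alpha_3$, the right side of (2.6) is at least $\alpha_3^2$. This proves the first claim.

For the second, $|w'|/|w|$ lies in $[1-\rho,1+\rho]$ and $w_0'/w_0$ lies in $[1-2\rho,1+2\rho]$. So $|w|/w_0$ changes by a factor of at most $e^{4\rho}$, and $\omega$ changes by a factor of at most $e^{1/5}$. At $w'$ we therefore have $|\alpha_2|\le\frac52\alpha_3$ and $|\alpha|\le4q\alpha_3$. The right side of (2.6) is then at most $18q^2\alpha_3^2$, and $18e^{1/5}q^2\le K$. ∎

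It follows that $F$ and $G$ are convex and that $F_t$ is $\lambda$-strongly convex. Since $|w^i(X,t)|\ge tv_i$, the function $F_t$ tends to infinity at the boundary of its domain. It has a unique minimizer $X_t$, which is smooth in $t$ by the implicit function theorem.

### 2.2. The Quasi-Obtuse Rows

Quasi-obtuseness is used only through the following maximum principle. Write $\|E\|_v=\max_{i\in O}|E_i|/v_i$.

**Lemma 2.5.** *Let $D$ be nonnegative and diagonal, and let $c\ge0$. If $|((M_O+D)E)_i|\le cD_{ii}v_i$ for all $i\in O$, then $\|E\|_v\le c$.*

*Proof.* Choose $i$ attaining $\|E\|_v$. The triangle inequality and the identity $(C_O+\lambda I)v_O=\mathbf 1$ give
$$
|((M_O+D)E)_i|\ge\|E\|_v\,(1+D_{ii}v_i).\qquad∎
$$

**Lemma 2.6.** *Let $|Y|\le N^5$. For $\theta\le t\le N^{10}$, we have $|X_t|\le2N^9$, and $w^i(X_t,t)$ is tame for all $i\in O\cap I_\le$. Algorithm 2.2 uses $O(q^7)$ block solves, and its output satisfies $|X-X_\theta|\le N^{-12}$.*

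*Proof.* **Size and tameness.** We have $|B|\le N^7$. By (2.4) and (2.5),
$$
F_t(0)\le t^2,\qquad |\nabla F_t(0)|\le N^7+N^{-8}t.
$$
Strong convexity gives $|X_t|\le2N^9$. The quadratic and linear terms of $F_t$ sum to at least $-N^{16}$, so each penalty term at $X_t$ is at most $t^2+N^{16}$. As $|w^i|\ge t/2$, this gives $\omega(w^i(X_t,t))\le N^{41}$. Tameness follows from (2.3).

Below, $\omega_i$ denotes $\omega(w^i(X_t,t))$ for inequalities and $0$ for equalities.

**Contraction.** Suppose that $E=X-X_t$ satisfies $\|E\|_v\le\rho t$. Then $|E_i|\le\rho|w^i(X_t,t)|$, so Lemma 2.4 applies along the segment from $X_t$ to $X$. Therefore
$$
\nabla F_t(X)_i=(M_OE)_i+E_iH_i ,
$$
where $H_i$ is symmetric with eigenvalues in $[\omega_i/2,K\omega_i]$. Also $D_{ii}\in[K\omega_i,4K\omega_i]$. The error $E^+$ after one correction satisfies
$$
((M_O+D)E^+)_i=E_i(D_{ii}I-H_i),
$$
and this row has norm at most $(1-\frac1{8K})D_{ii}|E_i|$. Lemma 2.5 gives
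$$
\|E^+\|_v\le\Big(1-\frac1{8K}\Big)\|E\|_v. \tag{2.7}
$$

**Speed of the path.** Differentiating $\nabla F_t(X_t)=0$ in $t$ gives
$$
(M_O\dot X)_i+\dot X_iH_i+c_i=0 .
$$
Now $H_i$ has eigenvalues in $[\omega_i,K\omega_i]$, and $|c_i|\le K\omega_i\sqrt{q+1}\,v_i$. Lemma 2.5 with $D_{ii}=K\omega_i$ gives
$$
\|\dot X\|_v\le(1-1/K)\|\dot X\|_v+\sqrt{q+1}.
$$
Hence $\|\dot X\|_v\le Kq$.

**Conclusion.** We claim that $\|X-X_t\|_v\le\rho t/4$ before each change of $t$ and at the end of step 2. This holds initially because $4N^9\le\rho N^{10}/4$. A change from $t$ to $t'$ moves the minimizer by at most $\rho t/4$, so the error becomes at most $\rho t/2\le\rho t'$. By (2.7), the next $12K$ corrections reduce it to at most $\rho t'/4$.

There are $O(q^5)$ changes of $t$, and so $O(q^7)$ corrections. Step 3 brings the error to $\|E\|_v\le\theta N^{-3}$, which gives $|E|\le\theta$. ∎

### 2.3. The Exceptional Rows

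Call $Y=[y,P]$ *regular* if $P$ is invertible, $|Y|\le N^5$, and $w^i(Y,\theta)$ is tame for every $i\in R\cap I_\le$. By Lemma 2.6, all the inequality rows of $Z(Y)$ are then tame. Regularity does not depend on $\mu$ or $\kappa$.

A *direction* is an $r\times(r+1)$ matrix $\xi=[h,\Delta]$ with $\Delta$ symmetric. Write
$$
\psi(\xi)=\Psi(Y+P\xi)-\Psi(Y).
$$
The next lemma is the main step. It shows that $\psi$ is well conditioned near $0$, however much the optimal rows in $O$ move.

**Lemma 2.7.** *Let $Y$ be regular. Then $g=g(Y)$ is a direction, and every direction with $|\xi|\le\rho$ satisfies*
$$
\psi(\xi)\le\langle g,\xi\rangle+16q(1+|g|)\,|\xi|^2. \tag{2.8}
$$
*If in addition $|g|\le\frac12$, then*
$$
\psi(\xi)\ge\langle g,\xi\rangle+\frac{|\xi|^2}{16q}. \tag{2.9}
$$

*Proof.* Let $Z=Z(Y)=[z,U]$ and $w^i=w^i(Z,\theta)$. Put $\omega_i=\omega(w^i)$ on $I_\le$ and $\omega_i=0$ on $I_=$. Define
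$$
H=M+(q+2)\operatorname{diag}(\omega_i),\qquad Q=U^THU/\mu .
$$
By (2.5), the last $r$ columns of $\nabla F(Z)$ are $HU$. By optimality, $\nabla F(Z)$ vanishes on the rows in $O$. Hence $P^T(HU)_R=\mu Q$, and the last $r$ columns of $g$ form the symmetric matrix $Q-I$. In particular,
$$
(1-|g|)I\preceq Q\preceq(1+|g|)I. \tag{2.10}
$$

For a matrix $E$ with $E_R=P\xi$, let
$$
\mathcal B(E)=F(Z+E)-F(Z)-\langle\nabla F(Z),E\rangle=\tfrac12\langle E,ME\rangle+\sum_{i\in I_\le}\mathcal B_i(E_i),
$$
where $\mathcal B_i$ is the corresponding remainder of the $i$th penalty. The linear term equals $\mu\langle g+[0,I],\xi\rangle$ for every such $E$. Therefore
$$
\psi(\xi)-\langle g,\xi\rangle=\frac1\mu\min_{E_R=P\xi}\mathcal B(E)+\big(\operatorname{tr}\Delta-\ln\det(I+\Delta)\big). \tag{2.11}
$$
The last bracket lies between $0$ and $|\xi|^2$.

Put $T=U\xi$. Then $T_R=P\xi$ and $|T_i|\le\rho|w^i|$. By Lemma 2.4,
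$$
\mathcal B(T)\le\tfrac12\langle T,MT\rangle+\tfrac K2\sum_i\omega_i|T_i|^2\le15q\langle T,HT\rangle=15q\mu\langle\xi,Q\xi\rangle .
$$
Together with (2.10) and (2.11), this proves (2.8).

For the lower bound, we claim that every row vector $u$ satisfies
$$
\mathcal B_i(u)\ge\frac{\omega_i}4\Big(\langle u,T_i\rangle-\frac14|T_i|^2\Big). \tag{2.12}
$$
If $|u|\le\rho|w^i|$, Lemma 2.4 gives $\mathcal B_i(u)\ge\omega_i|u|^2/4$, and (2.12) follows by completing the square. For larger $u$, convexity and $\mathcal B_i(0)=0$ give
$$
\mathcal B_i(u)\ge\omega_i\rho|w^i||u|/4\ge\omega_i\langle u,T_i\rangle/4 .
$$
This proves the claim.

Let $s=1/(4(q+2))$. Completing the square also gives
$$
\tfrac12\langle E,ME\rangle\ge s\big(\langle E,MT\rangle-\tfrac14\langle T,MT\rangle\big).
$$
Adding (2.12) over the rows, we obtain
$$
\mathcal B(E)\ge s\big(\langle E,HT\rangle-\tfrac14\langle T,HT\rangle\big).
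$$
Now $HT=HU\xi$ vanishes on $O$, while $E$ and $T$ agree on $R$. Thus $\langle E,HT\rangle=\langle T,HT\rangle=\mu\langle\xi,Q\xi\rangle$. If $|g|\le\frac12$, it follows that
$$
\mathcal B(E)/\mu\ge\tfrac38s|\xi|^2\ge|\xi|^2/(16q).\qquad∎
$$

Let $\operatorname{gap}(Y)=\Psi(Y)-\inf\Psi$. The infimum is finite because $G$ grows at least quadratically.

**Lemma 2.8.**

*(a) If $\operatorname{gap}(Y)\le1$, then $Y$ is regular, $\kappa|Y|^2\le24rN^4$, and*
$$
G(Y)\le G([y',0])+2\mu(r+1)\quad\text{for every }y'. \tag{2.13}
$$
*(b) If $Y$ is regular and $|g(Y)|\le2\zeta$, then $\operatorname{gap}(Y)\le16q\zeta^2$.*

*(c) If $\operatorname{gap}(Y)\le1/(400q)$, then $|g(Y)|\le\frac12$.*

*Proof.* (a) Passing to the midpoint $Y'$ of $Y$ and $[y',0]$ divides $\det P$ by $2^r$. So $\Psi(Y')\ge\Psi(Y)-1$ implies $G(Y')\ge G(Y)-\mu(r+1)$. Convexity of $G$ gives (2.13).

Take $y'=0$, and note that $G(0)\le F(0)\le1$ by (2.4). Since $\langle f,z\rangle\le\frac14\langle Z,\Lambda Z\rangle+N^4$, the matrix $Z=Z(Y)$ satisfies
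$$
\tfrac14\langle Z,\Lambda Z\rangle+\sum_{i\in I_\le}\varphi(w^i)\le1+2\mu(r+1)+N^4\le6rN^4\le N^6 .
$$
This gives $\kappa|Y|^2\le24rN^4$ and $|Y|\le N^5$. It also gives $\omega(w^i)\le N^{30}$ on $R\cap I_\le$, so these rows are tame by (2.3).

(b) By (2.9), $\psi\ge0$ on the sphere $|\xi|=\rho$, and $\psi\ge-4q|g|^2$ inside it. The function $\psi$ is convex on the directions with $I+\Delta\succ0$, so the second bound holds on that whole set.

The function $\Psi$ is unchanged when $P$ is multiplied on the right by an orthogonal matrix. By polar decomposition, every invertible matrix is $P(I+\Delta)$ times an orthogonal matrix, with $I+\Delta\succ0$. Hence $\operatorname{gap}(Y)\le4q|g|^2\le16q\zeta^2$.

(c) By (a), $Y$ is regular. If $|g|>\frac12$, apply (2.8) with $\xi=-g/(96q|g|)$. This gives $\psi(\xi)\le-|g|/(192q)<-1/(400q)$, a contradiction. ∎

### 2.4. Proof of Theorem 2.1

Call a maximal run of steps 2 and 3 with fixed $\mu$ and $\kappa$ a *stage*. We show that every stage starts with
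$$
Y\text{ regular}\quad\text{and}\quad|g(Y)|\le2\zeta. \tag{2.14}
$$
At every regular $Y$, Lemma 2.6 gives
$$
|\tilde g-g|\le\mu^{-1}\|P\|\,\|A_RA_O^T\|\,N^{-12}\le1/N\le\zeta/4 .
$$
Here we used that symmetrization does not increase the error, because $g$ is a direction.

**The first stage.** The matrix $Y=[0,\theta I]$ is regular by (2.4) and (2.3). The term $\kappa Y$ of $(\nabla F)_R$ contributes exactly $[0,I]$ to $P^T(\nabla F)_R/\mu$. The other terms of $(\nabla F)_R$ have total norm at most $N^{11}$, by Lemma 2.6, (2.4) and (2.5). Hence $|g|\le\theta N^{11}/\mu=N^{-5}$, and (2.14) holds.

**Within a stage.** By Lemma 2.8(b), the stage starts with gap at most $16q\zeta^2\le1/(400q)$. As long as this bound holds, $Y$ is regular and $|g|\le\frac12$, so $\xi=-\tilde g/(48q)$ has norm at most $\rho$. If $|\tilde g|>\zeta$, then $|g|\ge3\zeta/4$, and (2.8) gives
$$
\psi(\xi)\le\frac{|\tilde g-g|^2-|g|^2}{96q}\le-\frac{\zeta^2}{192q}.
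$$
The gap therefore decreases, and the stage ends after at most $3072q^2$ updates. At its end, $\operatorname{gap}(Y)\le1$ and $|g|\le5\zeta/4$.

**Between stages.** A change of $\mu$ multiplies $g+[0,I]$ by a factor between $1$ and $1+\eta$. It changes $g$ by at most $2\eta\sqrt r$.

A change of $\kappa$ occurs only while $\mu=N^4$, and it changes $g$ by at most $\eta\kappa\|P\||Y|/\mu$. By (2.10), $\kappa P^TP\preceq\mu Q\preceq\frac32\mu I$. By Lemma 2.8(a), $\kappa|Y|^2\le24r\mu$. The change in $g$ is therefore at most $6\eta\sqrt r=3\zeta/4$.

In both cases (2.14) holds for the next stage.

**The count.** There are $O(\eta^{-1}\log N)=O(\sqrt r\,q^3)$ stages. Each makes $O(q^2)$ calls to Algorithm 2.2, and each call uses $O(q^7)$ block solves. The total is $O(\sqrt r\,q^{12})$.

**Accuracy.** At termination $\kappa=\lambda$ and $\mu=N^{-5}$. Let $Z(Y)=[z,U]$. By (2.13) and (2.4),
$$
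J(z)\le G(Y)\le F([z^\lambda,0])+2N^{-4}\le J(z^\lambda)+3N^{-4}.
$$
The vector $s=\nabla J(z^\lambda)$ is nonnegative on $I_\le$, vanishes on $I_=$, and is orthogonal to $z^\lambda$. Its norm is at most $2N^4$. Since $F(Z(Y))$ is finite, $z_i>-\sqrt q\,\theta v_i$ on $I_\le$. Thus
$$
\tfrac12|A^T(z-z^\lambda)|^2\le J(z)-J(z^\lambda)-\langle s,z\rangle\le3N^{-4}+\sqrt q\,\theta|s||v|\le4N^{-4}.
$$
As $|\tilde z-z|\le N^{-12}$, we obtain $|A^T(\tilde z-z^\lambda)|\le1/N$. Lemma 2.3 completes the proof. ∎

## 3. A Discussion about Angle Patterns

One may hope that some other arrangement of acute and obtuse angles is as favorable as the obtuse one. We show that every arrangement far from obtuse contains the general projection problem.

**Definition 3.1.** An *angle pattern* on $n$ rows assigns a sign $\sigma_{ij}=\sigma_{ji}\in\{-1,1\}$ to each pair $i\ne j$. A matrix *conforms* to $\sigma$ if $\sigma_{ij}\langle a_i,a_j\rangle\ge0$ for all $i\ne j$. A set of rows is *balanced* if there are signs $s_i$ with $\sigma_{ij}=-s_is_j$ on that set. Let $\nu(\sigma)$ be the least number of rows whose removal leaves a balanced set.

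Orthogonal rows conform to either sign. In a conforming matrix, a balanced set is quasi-obtuse, because the rows $s_ia_i$ are pairwise obtuse.

Call a triple $i,j,l$ *frustrated* if $\sigma_{ij}\sigma_{jl}\sigma_{il}=1$. A set is balanced exactly when it contains no frustrated triple, a form of Harary's theorem [8]. For the nontrivial direction, fix a row $l$ and take $s_l=1$ and $s_i=-\sigma_{il}$. It follows that a maximal family of disjoint frustrated triples has between $\nu/3$ and $\nu$ members, and that removing its rows leaves a balanced set.

**Theorem 3.2.** *Let $\sigma$ be an angle pattern on $n$ rows, and let $\nu=\nu(\sigma)$.*

*(i) For every feasible system with unit rows and Hoffman bound $L$ that conforms to $\sigma$, an $\varepsilon$-projection can be computed with $O(\sqrt{\nu+1}\log^{12}(2nL/\varepsilon))$ solves, each with at most $3\nu+2$ right-hand sides.*

*(ii) Let $k\ge2$ satisfy $3k\lceil\log_3k\rceil\le\nu$. Computing an $\varepsilon$-projection for any feasible system of $k$ inequalities with unit rows and Hoffman bound $L$ reduces to computing one $\varepsilon'$-projection for a feasible system of $n$ inequalities with unit rows that conforms to $\sigma$. The new Hoffman bound and $1/\varepsilon'$ are at most $(2kL/\varepsilon)^{O(1)}$. The reduction uses polynomially many elementary operations, one matrix factorization and one linear solve.*

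Part (i) follows from Theorem 2.1. Take $R$ to be the rows of a maximal family of disjoint frustrated triples, or any single row if $\nu=0$. Part (ii) is proved in the appendix.

Thus any algorithm for the pattern $\sigma$ also handles all systems with about $\nu/\log\nu$ rows. Up to logarithms, the bound in (i) is the standard interior point bound for such systems. For example, the pattern in which every angle is acute has $\nu=n-2$, so at high accuracy it is essentially as hard as the general problem.

## 4. Conclusion and Related Work

We have shown that a block can be projected onto with a number of solves of order $\sqrt r$, up to logarithms, when all but $r$ of its rows are quasi-obtuse. We have also shown that the corresponding parameter of an angle pattern determines how large a general problem that pattern is guaranteed to contain. This answers the question of [3] at the level of the cost of one block projection.

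Zhang, Haddock and Needell [19] address the same question differently, with block updates that do not require an obtuse paving. The convergence argument in Corollary 2.2 is the standard one for random projections under linear regularity; see [15].

For M-matrix problems, Chandrasekaran's classical method [4] uses at most $n$ solves. Chen, Peng and Wang [5] gave a nearly linear time algorithm for graph Laplacians. Vladu [18] obtained $\tilde O(n^{1/3})$ iterations for both quadratic optimization and scaling, and Liu, Sidford and Tu [14] recently gave a near-optimal parallel algorithm for M-matrix scaling. We do not claim the case without exceptional rows as our contribution. What is new is the square-root dependence on their number, together with the converse.

Several ingredients have precedents. Comparison matrices and their maximum principle are classical [2], and Newton steps controlled in a maximum norm appear in matrix scaling [6]. The use of volume to replace the number of constraints by a rank underlies the Lewis weight barrier of [11], which is related to maximal inscribed ellipsoids [10]. Describing an ellipsoid in a projection by an affine lift comes from robust optimization [1, 20]. Our penalty joins these ideas. Its Hessian is within a polylogarithmic factor of a scalar matrix, which gives both the contraction (2.7) and the lower bound (2.9).

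### 4.1. Future Work

Each of our solves has $r+1$ right-hand sides. It would be useful to reduce this to a polylogarithmic number by sketching, as in [11]. One could also ask for the same iteration bound when the Gram matrix differs from a quasi-obtuse one by an arbitrary matrix of rank $r$. Finally, Theorem 3.2 does not classify patterns that require some pairs to be orthogonal. For those, sparsity may provide further easy cases.

## Appendix A. Proof of Theorem 3.2(ii)

Normalize the given system as in Section 2, with $k$ in place of $n$, and write $M=AA^T+\lambda I$. By Lemma 2.3, it suffices to find $z^\lambda$ to Euclidean error $N^{-2}$.

**Choosing signs.** Let $h=\lceil\log_3k\rceil$. There are at least $kh$ disjoint frustrated triples. Form disjoint groups $V_1,\dots,V_k$ of $h$ triples each, and fix a root $p_j\in V_j$.

Build a spanning tree of $V_j$ by joining consecutive triples with fixed edges and choosing two of the three edges inside each triple. Each of the $3^h$ choices determines a unique sign vector $s$ on $V_j$ such that $s_{p_j}=1$ and $\sigma_{lm}=-s_ls_m$ on every tree edge $lm$. In a frustrated triple, the omitted edge violates this identity. The $3^h\ge k$ vectors are therefore distinct, even up to an overall sign.

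Consequently we can choose a tree whose vector differs from $\pm(\sigma_{p_il})_{l\in V_j}$ for every $i<j$. For each such $i$, the product $\sigma_{p_il}s_l$ then takes both signs as $l$ ranges over $V_j$. Choose $l(i,j)\in V_j$ with
$$
\sigma_{p_i,l(i,j)}\,s_{l(i,j)}\,M_{ij}\ge0 .
$$

**The quadratic form.** For $u\in\mathbb R^n$, write $z_j=u_{p_j}$ and
$$
\mathcal T(u)=\sum_{\text{tree edges }lm}(s_lu_l-s_mu_m)^2 .
$$
Let $\mathcal R(u)$ be the sum of $u_l^2$ over the rows outside the groups. Define
$$
\mathcal Q(u)=\sum_jM_{jj}z_j^2+2\sum_{i<j}M_{ij}\,z_i\,s_{l(i,j)}u_{l(i,j)}+N^{25}\mathcal T(u)+\mathcal R(u).
$$
By construction, the matrix $M'$ of this form satisfies $\sigma_{lm}M'_{lm}\ge0$ for all $l\ne m$.

We compare it with
$$
\mathcal Q_0(u)=\langle z,Mz\rangle+N^{25}\mathcal T(u)+\mathcal R(u).
$$
For $l\in V_j$, put $\delta_l=s_lu_l-z_j$. Summing along tree paths gives $|\delta|^2\le9h^2\mathcal T\le N\mathcal T$. Since $|M_{ij}|\le1$ for $i\ne j$ and $M\succeq N^{-2}I$,
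$$
|\mathcal Q-\mathcal Q_0|\le2k|z||\delta|\le2N^{-10}\sqrt{\langle z,Mz\rangle}\,\sqrt{N^{25}\mathcal T}\le N^{-10}\mathcal Q_0. \tag{A.1}
$$
Moreover, $|u|^2\le6h|z|^2+2|\delta|^2+\mathcal R\le N^4\mathcal Q_0$. Hence $M'$ is positive definite, and $\|M'\|$ and $\|M'^{-1}\|$ are at most $N^{O(1)}$.

**The minimizers.** Let $c_l=N^3$ for the rows in the groups other than the roots, and let $c_l=0$ for all other rows. Let $u'$ minimize $\frac12\mathcal Q(u)-\langle f,z\rangle$ subject to $u\ge-c$. Let $u^0$ be the corresponding minimizer for $\mathcal Q_0$.

Because $|z^\lambda|\le N^3$, we have $u^0_l=s_lz^\lambda_j$ on $V_j$ and $u^0_l=0$ outside the groups. Also $\mathcal Q_0(u^0)=\langle f,z^\lambda\rangle\le N^4$. Adding the two variational inequalities and using (A.1) gives
$$
\tfrac12\mathcal Q_0(u'-u^0)\le\mathcal Q(u'-u^0)\le N^{-10}\sqrt{\mathcal Q_0(u'-u^0)\,\mathcal Q_0(u^0)} .
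$$
So $\sqrt{\mathcal Q_0(u'-u^0)}\le2N^{-8}$. The vector of root entries of $u'$ is therefore within $2N^{-7}$ of $z^\lambda$.

**The projection problem.** Extend $f$ by zero outside the roots, put $f'=f+M'c$, and factor $M'=A'A'^T$ with $A'$ square. The vector $u'+c$ minimizes $\frac12\langle w,M'w\rangle-\langle f',w\rangle$ over $w\ge0$. By the optimality conditions, $-A'^T(u'+c)$ is the projection of the origin onto
$$
S'=\{x':A'x'\le-f'\}.
$$
This system is feasible because $A'$ is invertible, and it conforms to $\sigma$. Normalizing its rows changes neither $S'$ nor the signs of the angles.

A system with an invertible matrix has Hoffman constant at most the norm of the inverse. After normalization, the Hoffman bound is therefore $N^{O(1)}$. We also have $d(0,S')\le N^{O(1)}$.

For a sufficiently large absolute constant $C$, an $N^{-C}$-projection followed by one solve with $A'^T$ thus determines $u'+c$ to error $N^{-7}$. Its root entries approximate $z^\lambda$ to error $3N^{-7}\le N^{-2}$, as required. ∎
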